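\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Exact Tail Rates for Cluster Diameters in\\ Power Weighted Shortest Path Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points be sampled from disjoint compact manifolds of maximal dimension $d$. McKenzie and Damelin showed that, in the $p$-weighted shortest path metric, every cluster has diameter $O(n^{(1-p)/pd})$ except with probability $\exp(-cn^{1/(p(d+2p))})$. We prove that the true failure probability is $\exp(-(R+o(1))n^{1/p})$, and we compute $R$ for every $p>1$ and every $d\geq1$. The main geometric step is a sharp volume inequality for which a union of two overlapping balls is extremal. We also give a finite sample bound whose constants do not depend on $p\in[1,\infty]$.
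\end{abstract}

\section{Introduction}

Graph based clustering methods start from a metric on the data, and they work well when distances inside clusters are much smaller than distances between clusters. For data lying on low dimensional manifolds, a natural candidate is the \emph{power weighted shortest path metric} ($p$-wspm), whose $p$-th power is also called the sample Fermat distance. It penalizes long hops, so it shrinks each well sampled manifold and preserves the gaps between manifolds.

McKenzie and Damelin \cite{MD} made this quantitative. Let $\epsilon_1$ be the largest $p$-wspm distance between two points of the same cluster, and let $d$ be the largest dimension of a data manifold. For $n$ points in clusters of comparable sizes, their main theorem provides constants $K,\theta>0$ with
\begin{equation}\label{eq:MD}
\PP\left[\epsilon_1>Kn^{(1-p)/pd}\right]\leq\exp\left(-\theta n^{\frac{1}{p(d+2p)}}+O(\log n)\right).
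\end{equation}
The exponent of $n$ is small. For surfaces it is $1/12$ when $p=2$ and $1/220$ when $p=10$. In this article we determine the logarithm of the left side of \eqref{eq:MD} up to a factor $1+o(1)$. Our results, stated in full as Theorem \ref{thm:main} and Corollary \ref{cor:main}, are as follows.

\begin{enumerate}
\item For every $1<p<\infty$ and $d\geq1$, and for manifolds with or without boundary,
\[
\PP\left[\epsilon_1>Kn^{(1-p)/pd}\right]=\exp\left(-(R(K)+o(1))\,n^{1/p}\right).
\]
We give a formula for $R(K)$. It is positive exactly when $K$ exceeds a critical constant $K_*$, and for $K<K_*$ the probability tends to one. The two exponents above thus become $1/2$ and $1/10$, and cannot be improved.

\item We find the exact exponential rate of $\PP[\epsilon_1>h]$ at all larger scales $h\to0$ as well.

\item We prove a finite sample bound $\PP[\epsilon_1>t]\leq e^{-cnt^d}$ for $t$ above an explicit threshold, and a lower bound of the same form. The constants are the same for all $p\in[1,\infty]$.

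\item To identify $R(K)$ we solve a shape optimization problem: how small can a region free of data be, if it forces two nearby points to be far apart in the $p$-wspm? The answer is a union of two overlapping balls (Theorem \ref{thm:twoballs}).
\end{enumerate}

Notation and earlier work are in \S\ref{sec:defs}. The deterministic estimates are in \S\ref{sec:det}. We treat one manifold in \S\ref{sec:single} and deduce the main theorem in \S\ref{sec:multi}.

\section{Definitions and Notation}\label{sec:defs}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open Euclidean ball and $u_+=\max\{u,0\}$. Lebesgue measure in $\R^d$ is $|\cdot|$, the volume of the unit ball is $\omega_d$, and Riemannian volume is $\vol$. Positive constants $c,C$ may change from line to line.

\subsection{Data Model}\label{sec:model}

A \emph{manifold} will mean a compact, connected, smooth, embedded submanifold of $\R^D$ of dimension at least one, whose boundary is smooth or empty. Let $\M_1,\ldots,\M_\ell$ be manifolds of dimensions $d_1,\ldots,d_\ell$ at mutual distance at least $\delta>0$. The cluster $\X_j$ consists of $n_j\geq2$ independent points drawn from a continuous, strictly positive density $\mu_j$ on $\M_j$. We put $\X=\bigcup_j\X_j$, $n=\sum_jn_j$ and $n_{\min}=\min_jn_j$.

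We use some standard facts about a $d$-dimensional manifold $\M$ carrying a continuous positive function $f$. Let $x_0\in\M$ and $0<\eta<1/10$. Let $H=\R^d$ if $x_0$ is an interior point, and let $H$ be a closed half-space with $0\in\partial H$ otherwise. For all small $r_0$, a neighborhood of $x_0$ has a smooth parametrization
\[
\psi:H\cap B(0,3r_0)\to\M,\qquad\psi(0)=x_0,
\]
which is $(1+\eta)$-bi-Lipschitz for the Euclidean norms, and for which both $f\circ\psi$ and $(f\circ\psi)\operatorname{Jac}\psi$ are within a factor $1+\eta$ of $f(x_0)$. We call $\psi$ an \emph{$\eta$-chart} with center $x_0$ and \emph{core} $\psi(H\cap B(0,r_0))$. Finitely many cores cover $\M$, and every subset of small enough diameter then lies in one of them. In particular $\vol(\M\cap B(z,r))$ is comparable to $r^d$ for $z\in\M$ and $r$ at most the diameter of $\M$. Splitting the integral at radius $\vol(E)^{1/d}$ gives, for $E\subset\M$,
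\begin{equation}\label{eq:riesz}
\int_{E\cap B(z,r)}\|v-z\|^{1-d}\,dv\leq C\min\{r,\vol(E)^{1/d}\}.
\end{equation}

\subsection{Power Weighted Shortest Path Metrics}

For $1\leq p<\infty$, the \emph{cost} of a path $x_0\to\cdots\to x_m$ is $\sum_i\|x_i-x_{i-1}\|^p$, and its steps are called \emph{legs}. For points $x,y$ of a set $X$, let $T_X(x,y)$ be the infimum of the costs of paths from $x$ to $y$ through $X$. The $p$-wspm is $d^{(p)}_X=T_X^{1/p}$. The longest-leg path distance $d_X^{(\infty)}$ minimizes the length of the longest leg instead. Like the $\ell^p$ norm, $d^{(p)}_X$ is non-increasing in $p\in[1,\infty]$. We study
\[
\epsilon_1:=\max_j\max_{x,y\in\X_j}d^{(p)}_{\X}(x,y).
\]

The only fact we need from first-passage percolation is the shape theorem of Howard and Newman (\cite{HN97}; see also \cite[Theorem 1.4]{HN01}).

\begin{theorem}\label{thm:HN}
Let $d\geq2$ and $1<p<\infty$. Let $Q$ be a Poisson process of unit intensity in $\R^d$, and let $q(z)$ be its nearest point to $z$. There is $\kappa=\kappa(d,p)\in(0,\infty)$ such that almost surely $T_Q(q(0),q(z))/\|z\|\to\kappa$ as $\|z\|\to\infty$.
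\end{theorem}

Rescale, apply this at each point of a finite net, and use the triangle inequality. For a process $Q$ of intensity $N\to\infty$ and a bounded set $B$, this gives
\begin{equation}\label{eq:HN}
\sup_{z,z'\in B}\left|N^{(p-1)/d}\,T_Q(q(z),q(z'))-\kappa\|z-z'\|\right|\to0\quad\text{in probability.}
\end{equation}

We also use McDiarmid's inequality \cite{McD}. It says that if a function $Z$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\PP[|Z-\EE Z|\geq u]\leq2e^{-2u^2/(nb^2)}$.

\subsection{The Rate Function}\label{sec:rate}

Fix $1<p<\infty$, a manifold $\M$ of dimension $d$ and a continuous $f>0$ on $\M$. We do not require $f$ to have integral one. Let $\zeta\geq0$.

Suppose first that $d\geq2$. Let $w=f$ in the interior of $\M$ and $w=f/2$ on its boundary. This function is lower semicontinuous, so it attains its minimum. Define
\[
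F(x,y):=\kappa\inf_\gamma\int_\gamma f^{(1-p)/d},\qquad
\Omega_{d,p}:=\min_{\substack{a,b\geq0\\a^p+b^p=1}}\left|B(0,a)\cup B(e_1,b)\right|.
\]
Here $\gamma$ ranges over piecewise smooth curves in $\M$ from $x$ to $y$, the integral is with respect to arc length, and $e_1\in\R^d$ is a unit vector. The rate function is
\begin{equation}\label{eq:rate}
I_{\M,f}(\zeta):=\min\Bigg\{\Omega_{d,p}\min_\M w,\ \ \omega_d\inf_{\substack{x,y\in\M,\ a,b\geq0\\a^p+b^p+\zeta F(x,y)\geq1}}\big(w(x)a^d+w(y)b^d\big)\Bigg\}.
\end{equation}
The first term corresponds to two nearby points in overlapping holes. The second corresponds to two distant points, each at the center of its own hole.

If $d=1$, distinct points $x,y$ are the endpoints of one or two closed arcs $J\subset\M$. Put $F(J):=\Gamma(p+1)\int_Jf^{1-p}$ and $F(x,y):=\min_JF(J)$, with $F(x,x)=0$. Summing over these one or two arcs, define
\begin{equation}\label{eq:rate1}
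I_{\M,f}(\zeta):=\inf_{x\neq y}\sum_J\big(\min_Jf\big)\big(1-\zeta F(J)\big)_+^{1/p}.
\end{equation}
In every dimension, $I_{\M,f}(\zeta)>0$ if and only if $\zeta\max_{x,y}F(x,y)<1$. For a constant $m>0$ we have
\begin{equation}\label{eq:scaling}
I_{\M,mf}(\zeta)=m\,I_{\M,f}\big(m^{(1-p)/d}\zeta\big).
\end{equation}

\subsection{Prior work}

The convergence of rescaled path costs to $F$ is due to Hwang, Damelin and Hero \cite{HDH}, from whose theorem \eqref{eq:MD} is derived, and to Groisman, Jonckheere and Sapienza \cite{GJS}. The closest later result is that of Fern\'andez, Borghini, Mindlin and Groisman \cite{FBMG}. For closed manifolds of dimension $d\geq2$ with smooth densities they prove uniform convergence, which already identifies $K_*$ in that setting. Their failure probability is $\exp(-\theta n^\alpha)$ for any $0<\alpha<1/(p(d+2p))$. Quantitative comparisons with $F$ are studied in \cite{LMM,GLMM}, and the recent extension \cite{GJW} has stretched exponential bounds with unspecified exponent. Finite sample bounds for $p=\infty$ are in \cite{LMaM}.

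For a homogeneous Poisson process in $\R^d$, Howard and Newman \cite{HN01} give a stretched exponential bound, with exponent $\min\{1,d/p\}$, on the probability that a passage time exceeds a large multiple of its mean. In our scaling this is speed $n^{\min\{1/d,1/p\}}$. So for $p\geq d$ the speed $n^{1/p}$ has a precedent as an upper bound, in flat space and for large constants. We know of no earlier result giving the speed for all $p$ and all $K>K_*$, or giving the rate.

In lattice models it is known that upper deviations can be caused by the environment near the endpoints; see Cosco and Nakajima \cite{CN} and Dembin and Nakajima \cite{DN}. Hirsch and Willhalm \cite{HW} obtain a rate given by a minimal volume problem for a different functional, the total power weighted edge length of a spatial network.

Three of our tools adapt known ideas. The comparison of path costs with integrals of the distance to the data, in Lemma \ref{lem:S}, follows the work on nearest neighbor metrics in \cite{CFM,CMS}. Lemma \ref{lem:pencil} is the classical potential estimate \cite[Lemma 7.16]{GT}. Lemma \ref{lem:mass} is a missing mass bound of the type found in \cite{MO}.

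\section{Relation between $p$-wspm's and Vacant Regions}\label{sec:det}

This section is deterministic, and $1<p<\infty$ throughout.

\subsection{Following a curve through the data}

Let $X\subset\R^D$ be finite and nonempty. Write $T=T_X$ and $\rho(z)=\min_{x\in X}\|z-x\|$.

\begin{lemma}\label{lem:S}
There is a continuous pseudometric $S$ on $\R^D$ which equals $T$ on $X\times X$ and satisfies, for every rectifiable curve $\gamma$ from $z$ to $z'$,
\begin{equation}\label{eq:follow}
S(z,z')\leq p\,2^{p+2}\int_\gamma\rho^{p-1}.
\end{equation}
Moreover $S(z,x)\leq2^{p+2}\|z-x\|^p$ for $x\in X$, and if $\rho(z),\rho(z')\leq r$ then
\begin{equation}\label{eq:jump}
S(z,z')\leq(\|z-z'\|+2r)^p+2^{p+3}r^p.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in X$ put $\phi_y(z)=\min_{x\in X}\{T(y,x)+2^{p+1}\|z-x\|^p\}$. On $X$ this equals $T(y,\cdot)$. Suppose $x$ attains the minimum at $z$, and let $x'$ be a nearest point of $X$ to $z$. Since $\|x-x'\|\leq2\|z-x\|$,
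\[
2^{p+1}\|z-x\|^p\leq T(x,x')+2^{p+1}\rho(z)^p\leq2^p\|z-x\|^p+2^{p+1}\rho(z)^p.
\]
Hence $\|z-x\|^p\leq2\rho(z)^p$. So $\phi_y$ is a minimum of finitely many $C^1$ functions, and those attaining the minimum at $z$ have gradient of norm at most $p2^{p+2}\rho(z)^{p-1}$ there. Therefore $S(z,z'):=\max_{y\in X}|\phi_y(z)-\phi_y(z')|$ extends $T$ and satisfies \eqref{eq:follow}. Applying \eqref{eq:follow} to the segment $[z,x]$ bounds $S(z,x)$. Passing through the nearest points to $z$ and $z'$ gives \eqref{eq:jump}.
\end{proof}

\begin{lemma}\label{lem:pencil}
Let $\M$ be a manifold of dimension $d$. There are $r_*,C>0$, depending only on $\M$, such that for $z,z'\in\M$ with $\|z-z'\|\leq r\leq r_*$,
\[
S(z,z')\leq Cp\,2^p\big(P_r(z)+P_r(z')\big),\qquad P_r(z):=\int_{\M\cap B(z,5r)}\frac{\rho(v)^{p-1}}{\|v-z\|^{d-1}}\,dv.
\]
\end{lemma}

\begin{proof}
Fix a finite cover by cores of charts. For small $r_*$ the two points lie in one core, with coordinates $\bar z,\bar z'$, and the convex set $V=H\cap B(\bar z,2r)$ lies in the domain of the chart. It contains $\bar z'$, has diameter at most $4r$ and has volume at least $cr^d$. For $g\geq0$, polar coordinates at $\bar z$ give
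\[
\int_V\Big(\int_{[\bar z,u]}g\Big)du\leq\frac{(4r)^d}{d}\int_Vg(v)\|v-\bar z\|^{1-d}\,dv,
\]
and the same holds at $\bar z'$. Take $g=(\rho\circ\psi)^{p-1}$, apply \eqref{eq:follow} to the image of $[\bar z,u]\cup[u,\bar z']$, and average over $u\in V$.
\end{proof}

\subsection{The smallest region that separates two points}

If a measurable set $W\subset\R^d$ meets the half-line from a point $x$ in direction $\theta$ in a set of length $t(\theta)$, then polar coordinates give
\begin{equation}\label{eq:polar}
|W|\geq\frac1d\int_{S^{d-1}}t(\theta)^d\,d\theta.
\end{equation}
So a ball is the smallest hole that isolates one point. We need the analogous statement for two points that share a hole. Given $W$, let $\lambda(z,z')$ be the length of $[z,z']\cap W$. Let $\lambda_*(z)$ be the infimum, over half-lines starting at $z$, of the length of their intersection with $W$.

\begin{theorem}\label{thm:twoballs}
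Let $d\geq2$. Let $V\subset\R^d$ be an open ball, let $W\subset V$ be open, and let $x,y\in V\setminus W$ satisfy $B(x,\|x-y\|+1)\subset V$. Suppose that
\begin{equation}\label{eq:H1}
\lambda(x,z)^p+\lambda(z,z')^p+\lambda(z',y)^p\geq1
\end{equation}
for all $z,z'\in V\setminus W$, and that
\begin{equation}\label{eq:H2}
\lambda(x,z)^p+\lambda_*(z)^p+\lambda_*(z')^p+\lambda(z',y)^p\geq1
\end{equation}
for all $z\in B(x,1)\setminus W$ and $z'\in B(y,1)\setminus W$. Then $|W|\geq\Omega_{d,p}$.
\end{theorem}

\begin{proof}
Taking $z=x$ and $z'=y$ in \eqref{eq:H1} shows that $\|x-y\|\geq1$. The variables $z,z'$ in \eqref{eq:H2} are independent of each other. So there are $a,b\geq0$ with $a^p+b^p=1$ such that
\begin{equation}\label{eq:escape}
\lambda(x,z)^p+\lambda_*(z)^p\geq a^p\quad\text{for }z\in B(x,1)\setminus W,
\end{equation}
and such that the same holds with $y,b$ in place of $x,a$.

\medskip\noindent\emph{The case $p\geq2$.} Consider a line that meets $B(x,a)$ in a chord of length $2l$, and either of the two half-lines starting at the midpoint of the chord. We claim that this half-line meets $W$ in length at least $l$. This is clear if the half-chord lies in $W$. Otherwise let $z$ be its first point outside $W$, at distance $t<l$ from the midpoint. By \eqref{eq:escape} and $p\geq2$, the length in question is at least
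\[
t+(a^p-\|z-x\|^p)^{1/p}\geq t+(a^2-\|z-x\|^2)^{1/2}=t+\sqrt{l^2-t^2}\geq l.
\]
Thus every line meets $W$ in at least as much length as it meets $B(x,a)$, and likewise for $B(y,b)$. On a line orthogonal to $y-x$ the chords of the two balls are concentric, so their union is the longer chord. Integrating over the lines with one such direction gives $|W|\geq|B(x,a)\cup B(y,b)|$. The last volume is non-decreasing in $\|x-y\|$, as one sees on each line parallel to $y-x$. Hence it is at least $\Omega_{d,p}$.

\medskip\noindent\emph{The case $p\leq2$.} Let $a_*=2^{-1/p}$, and define $\alpha_*\in(0,\pi/4]$ by $2a_*\cos\alpha_*=1$. For $z\in V\setminus\{x,y\}$, let $\alpha,\alpha'$ be the angles of the triangle $xyz$ at $x$ and $y$. Let $\theta,\theta'$ be the unit vectors pointing from $x$ and from $y$ to $z$, and put $t=\lambda(x,z)$ and $t'=\lambda(y,z)$. We first show that
\begin{equation}\label{eq:key}
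t^2+t'^2\geq\frac{1}{2\cos^2\bar\alpha},\qquad\text{where }\bar\alpha:=\min\Big\{\alpha_*,\frac{\alpha+\alpha'}2\Big\}.
\end{equation}
Let $z-\sigma\theta$ and $z-\sigma'\theta'$ be the last points outside $W$ on the segments from $x$ to $z$ and from $y$ to $z$. Applied to these points, \eqref{eq:H1} gives
\[
1\leq(t-\sigma)^p+\|\sigma\theta-\sigma'\theta'\|^p+(t'-\sigma')^p.
\]
The right side is convex in $(\sigma,\sigma')\in[0,t]\times[0,t']$. It equals $t^p+t'^p$ at three corners of this rectangle and $\|t\theta-t'\theta'\|^p$ at the fourth, so one of these two numbers is at least $1$. In the first case $t^2+t'^2\geq2a_*^2=1/(2\cos^2\alpha_*)$, because $p\leq2$. In the second case, since $\alpha+\alpha'\leq\pi$ and $\cos2\bar\alpha\geq0$,
\[
1\leq t^2+t'^2+2tt'\cos(\alpha+\alpha')\leq(t^2+t'^2)(1+\cos2\bar\alpha).
\]
In both cases \eqref{eq:key} holds.

Since $a^2+b^2\geq2a_*^2$, we may choose $a'\in[0,a]$ and $b'\in[0,b]$ with $a'^2+b'^2=2a_*^2$. Define
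\begin{gather*}
W_1=\{z\in W:\alpha\geq\alpha_*,\ t<a'\},\qquad W_2=\{z\in W:\alpha'\geq\alpha_*,\ t'<b'\},\\
W_0=\{z\in W:\alpha<\alpha_*,\ \alpha'<\alpha_*\}.
\end{gather*}
These sets are disjoint; for $W_1$ and $W_2$ this follows from \eqref{eq:key}. By \eqref{eq:escape} with $z=x$, each half-line from $x$ with $\alpha\geq\alpha_*$ meets $W_1$ in length $a'$. The same applies to $y$, $W_2$ and $b'$. By \eqref{eq:polar} and $d\geq2$,
\[
|W_1|+|W_2|\geq\frac1d\int_{\alpha\geq\alpha_*}(a'^d+b'^d)\,d\theta\geq\frac2d\int_{\alpha\geq\alpha_*}a_*^d\,d\theta.
\]
For a direction $\theta$ with $\alpha<\alpha_*$, let $z$ be the point where the half-line from $x$ meets the hyperplane bisecting $[x,y]$. Then $z\in V$, we have $\alpha'=\alpha$, and $\theta'$ is the mirror image of $\theta$. The segments $[x,z]$ and $[y,z]$ lie on opposite sides of the hyperplane and meet $W_0$ in lengths $t$ and $t'$. By \eqref{eq:key} and $d\geq2$ we have $t^d+t'^d\geq2(2\cos\alpha)^{-d}$. Applying \eqref{eq:polar} on each side gives
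\[
|W_0|\geq\frac2d\int_{\alpha<\alpha_*}(2\cos\alpha)^{-d}\,d\theta.
\]
The sum of the two lower bounds is twice the volume of $\{z\in B(0,a_*):z\cdot e_1<1/2\}$, written in polar coordinates. Hence $|W|\geq|B(0,a_*)\cup B(e_1,a_*)|\geq\Omega_{d,p}$.
\end{proof}

\begin{remark}\label{rem:sharp}
If $a^p+b^p=1$, the set $W=(B(0,a)\cup B(e_1,b))\setminus\{0,e_1\}$ satisfies the hypotheses with $x=0$ and $y=e_1$. So the theorem is sharp. The second part of the proof also shows that for $p\leq2$ the minimum defining $\Omega_{d,p}$ is attained at $a=b$. For example, $\Omega_{2,2}=3\pi/4+1/2$.
\end{remark}

\section{$p$-wspm's on a Single Manifold}\label{sec:single}

In this section $X$ consists of $n\geq2$ independent points with law $\nu=f\,d\!\vol$ on one manifold $\M$ of dimension $d$, where $f$ is continuous and positive. We study
\[
\Delta:=\max_{x,y\in X}d_X^{(p)}(x,y).
\]
We write $r_n=n^{-1/d}$ and $I=I_{\M,f}$, and $\{\rho>r\}$ always denotes a subset of $\M$. The upper bound on the tail of $\Delta$ rests on two facts.
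\begin{itemize}
\item The large holes in the sample have total mass at least $v$ with probability at most about $e^{-nv}$ (Lemma \ref{lem:mass}).
\item Outside a much rarer event, $\Delta>h$ forces the large holes to have mass about $I(\zeta)h^d$ or more, where $\zeta$ is the limit of $n^{(1-p)/d}h^{-p}$ (Theorem \ref{thm:single}).
\end{itemize}

\subsection{A finite sample bound}

Constants in this subsection depend only on $\M$ and $f$.

\begin{lemma}\label{lem:mass}
For $r,v>0$ and $0<\theta<1$,
\[
\PP\big[\nu\{\rho>r\}\geq v\big]\leq\exp\left(-\theta nv+Cr^{-d}e^{-c(1-\theta)nr^d}\right).
\]
\end{lemma}

\begin{proof}
We may assume that $r$ is at most the diameter of $\M$. The Voronoi cells of a maximal $r/2$-separated set partition $\M$ into at most $Cr^{-d}$ cells, with diameters at most $r$ and masses $m_i\geq cr^d$. Thus $\nu\{\rho>r\}$ is at most the total mass $Z$ of the cells containing no sample point. A given family $\mathcal C$ of cells is empty with probability at most $\prod_{i\in\mathcal C}e^{-nm_i}$, so
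\[
\EE e^{\theta nZ}=\sum_{\mathcal C}\PP[\text{all cells of }\mathcal C\text{ are empty}]\prod_{i\in\mathcal C}(e^{\theta nm_i}-1)\leq\prod_i\big(1+e^{-(1-\theta)nm_i}\big).
\]
Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:profile}
If $nb^d\geq C\log n$, then with probability at least $1-e^{-cnb^d}$,
\[
\max_\M\rho\leq b\qquad\text{and}\qquad\vol\{\rho>r\}^{1/d}\leq C\big(e^{-cnr^d}+b\big)\quad\text{for all }r>0.
\]
\end{lemma}

\begin{proof}
If $\max_\M\rho>b$, some cell at scale $b$ is empty. This has probability at most $Cne^{-cnb^d}$. For each $r=2^kr_n\leq b$ with $k\geq0$, apply Lemma \ref{lem:mass} with $\theta=1/2$ and $v=b^d+2Ce^{-cnr^d/2}$, using the constants of that lemma. Since $r^{-d}\leq n$, each failure probability is at most $e^{-nb^d/2}$. There are at most $1+nb^d$ such scales. The remaining values $r\geq r_n$ follow by monotonicity, and for $r<r_n$ the bound is trivial.
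\end{proof}

\begin{theorem}\label{thm:finite}
If $1\leq p<\infty$ and $t^d\geq Cp\,n^{1/p-1}$, then $\PP[\Delta>t]\leq e^{-cnt^d}$. If $1\leq p\leq\infty$ and $0<t\leq c$, then $\PP[\Delta>t]\geq e^{-Cnt^d}$.
\end{theorem}

\begin{proof}
For $p=1$ the first claim is trivial, since $t$ then exceeds the diameter of $\M$. Let $p>1$. On the event of Lemma \ref{lem:profile}, the layer cake formula and \eqref{eq:riesz} give, for every $z\in\M$,
\begin{align*}
P_{r_*}(z)&\leq C\int_0^b(p-1)\sigma^{p-2}\big(e^{-cn\sigma^d}+b\big)\,d\sigma\\
&\leq C\Big(\Gamma\big(1+\tfrac{p-1}d\big)(cn)^{(1-p)/d}+b^p\Big).
\end{align*}
The Gamma factor is at most $p^{p/d}$, because $\Gamma(1+u)\leq(1+u)^u$ for $u\geq0$. Any two points of $\M$ are joined by a chain in $\M$ with a bounded number of steps, each of length at most $r_*$. Applying Lemma \ref{lem:pencil} along the chain and taking $p$-th roots, we get
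\[
\Delta\leq C_0\big((p\,n^{1/p-1})^{1/d}+b\big),
\]
with $C_0$ independent of $p$. Take $b=t/(2C_0)$. If the constant in the hypothesis is large, the right side is at most $t$, and Lemma \ref{lem:profile} applies because $pn^{1/p}\geq\log n$.

For the second claim, note that $\Delta>t$ whenever the ball of radius $2t$ around the first sample point contains no other sample point. This has probability at least $(1-Ct^d)^n$.
\end{proof}

\subsection{Paths away from the large holes}\label{sec:bulk}

For the rest of \S\ref{sec:single} we fix $1<p<\infty$ and work along a sequence of pairs $(n,h)$ with
\begin{equation}\label{eq:regime}
n\to\infty,\qquad h\to0,\qquad n^{(1-p)/d}h^{-p}\to\zeta\in[0,\infty).
\end{equation}
In particular $nh^d\geq cn^{1/p}$. Put
\[
\tau=r_n\log^2n,\qquad\tau'=r_n\log^3n,\qquad s=h^{1/2},\qquad U=\{\rho>\tau\}.
\]
Since $h\geq cr_n^{1-1/p}$, we have $\tau'=o(h)$ and $s\tau'^{\,p-1}=o(h^p)$. Lemma \ref{lem:mass}, with $\theta$ arbitrarily close to $1$, shows that for each fixed $v$,
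\begin{equation}\label{eq:Utail}
\PP[\nu(U)\geq vh^d]\leq e^{-(v-o(1))nh^d}.
\end{equation}

Call an event \emph{negligible} if its probability is $O(e^{-(I(\zeta)+1)nh^d})$. Constants may now depend on $p$ and on the sequence $(n,h)$. All $o(\cdot)$ terms in estimates on $S$ are deterministic and uniform in the points involved. By Lemma \ref{lem:profile}, with $b$ a large multiple of $h$, outside a negligible event we have
\begin{equation}\label{eq:good}
\max_\M\rho\leq Ch,\qquad\vol\{\rho>r\}^{1/d}\leq C\big(e^{-cnr^d}+h\big)\quad\text{for all }r>0.
\end{equation}
This implies $\vol(U)\leq Ch^d$. Call $z\in\M$ \emph{regular} if
\[
\vol\big(U\cap B(z,h^{3/4})\big)\leq h^{d+1/5}.
\]

\begin{lemma}\label{lem:regular}
Suppose that $d\geq2$, that \eqref{eq:good} holds, and that $n$ is large.
\begin{enumerate}
\item[(i)] The points that are not regular have total volume $o(1)$. Every connected subset of $\M$ of diameter at least $s/4$ contains a regular point. At regular points $\rho=o(h)$.
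\item[(ii)] There is a function $\chi$, with $\chi(r)\to0$ as $r\to0$, such that $S(z,z')\leq(\chi(r)+o(1))h^p$ for regular $z,z'$ with $\|z-z'\|\leq r\leq r_*$.
\item[(iii)] Let $\gamma$ be a curve in $\M$ of length at most $30s$, of which length $\lambda$ lies in $U$. If each of its endpoints $z,z'$ is regular or outside $U$, then $S(z,z')\leq(1+o(1))\lambda^p+o(h^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integral of $\vol(U\cap B(z,h^{3/4}))$ over $z\in\M$ is at most $Ch^{d+3d/4}$, so Markov's inequality gives the first claim. A connected set of diameter at least $s/4$ contains the centers of $ch^{-1/4}$ disjoint balls of radius $h^{3/4}$. One of them meets $U$ in volume at most $Ch^{d+1/4}$, which gives the second claim. The third follows from $\M\cap B(z,\rho(z)-\tau)\subset U$ and $\rho(z)\leq Ch$.

(ii) For regular $z$, split $U$ at distance $h^{3/4}$ from $z$. By \eqref{eq:riesz} and $d\geq2$,
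\[
\int_U\|v-z\|^{1-d}\,dv\leq Ch^{1+1/(5d)}+Ch^{1+(d-1)/4}=o(h).
\]
So $U$ contributes $o(h^p)$ to $P_r(z)$. By \eqref{eq:riesz} and \eqref{eq:good}, the rest of $\M$ contributes at most
\begin{multline*}
C\int_0^\tau\sigma^{p-2}\big(\min\{r,e^{-cn\sigma^d}\}+h\big)\,d\sigma\\
\leq Cr_n^{p-1}\int_0^\infty u^{p-2}\min\{r,e^{-cu^d}\}\,du+Ch\tau^{p-1}.
\end{multline*}
The last integral tends to $0$ with $r$, while $r_n^{p-1}\leq Ch^p$ and $\tau=o(h)$. Now apply Lemma \ref{lem:pencil}.

(iii) Decompose the part of $\gamma$ in $U$ into maximal excursions. At most two of them contain an endpoint of $\gamma$. By (i) and \eqref{eq:jump}, the ends of such an excursion, of length $l$, are at $S$-distance at most $(1+o(1))l^p+o(h^p)$. Every other excursion has $\rho=\tau$ at both ends. If its length $l$ is at least $\tau'$, then \eqref{eq:jump} gives the bound $(1+o(1))l^p$. The sum of $l^p$ over all these excursions is at most $\lambda^p$. On the remainder of $\gamma$ we have $\rho\leq\tau+\tau'$, so by \eqref{eq:follow} the remainder contributes $O(s\tau'^{\,p-1})=o(h^p)$.
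\end{proof}

Next we show that the cost between regular points is very unlikely to exceed its typical value. The proof averages over a family of curves that fills an open set. Spoiling a positive fraction of all these curves has probability $e^{-cn}$.

\begin{lemma}\label{lem:bulk}
Let $d\geq2$ and $\eta>0$. Outside a negligible event,
\[
S(z,z')\leq(\zeta F(z,z')+\eta)h^p\quad\text{for all regular }z,z'.
\]
\end{lemma}

\begin{proof}
It is enough to obtain an error $C\eta$. Choose $r\leq r_*$ so that $\chi(r)\leq\eta$, and so that $F\leq\eta$ for pairs at distance at most $r$. Take a finite set of interior points whose $r/2$-balls cover $\M$. By Lemma \ref{lem:regular}(ii), it suffices to treat each pair $x,y$ in this set and to find regular points in $B(x,r/2)$ and $B(y,r/2)$ at $S$-distance at most $(\zeta F(x,y)+C\eta)h^p$.

\emph{A family of curves.} Choose a smooth curve $\gamma:[0,1]\to\M$ from $x$ to $y$, lying in the interior, with $\kappa\int_\gamma f^{(1-p)/d}<F(x,y)+\eta$. Extend its velocity to a smooth time-dependent vector field supported in the interior, and let $\gamma_v$ be the flow line starting at $v$. Take a neighborhood $O$ of $x$ in the interior so small that each $\gamma_v$ with $v\in O$ starts in $B(x,r/2)$, ends in $B(y,r/2)$, and satisfies the same length bound as $\gamma$. The flow consists of diffeomorphisms. So if $v$ is uniform on $O$, then $\gamma_v(t)$ has a density bounded uniformly in $t$.

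\emph{Good and bad pieces.} Fix large constants $A,L$ and put $m=\lceil1/(Ar_n)\rceil$. Cut each $\gamma_v$ into $m$ pieces at the times $i/m$. Call a piece from $z$ to $z'$ \emph{good} if, with $Y=X\cap B(z,Lr_n)$, there are $x',y'\in Y$ such that
\begin{multline*}
2^{p+2}\|z-x'\|^p+T_Y(x',y')+2^{p+2}\|y'-z'\|^p\\
<r_n^{p-1}\big(\kappa f(z)^{(1-p)/d}\|z-z'\|+\eta/m\big).
\end{multline*}
Otherwise call it \emph{bad}. By Lemma \ref{lem:S}, the left side bounds $S(z,z')$. Hence the good pieces of any one curve contribute at most $r_n^{p-1}(F(x,y)+2\eta+o(1))$ in total.

Let $\beta$ be the fraction of bad pieces, averaged over $v\in O$. Fix $(v,t)$ and consider the piece of $\gamma_v$ containing time $t$. Translate its starting point to the origin and dilate by $1/r_n$. The sample then converges in law, on bounded sets, to a Poisson process of intensity $f(\gamma_v(t))$ on the tangent space. The other endpoint converges to $A\dot\gamma_v(t)$, and the rescaled right side above converges to
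\[
A\big(\kappa f(\gamma_v(t))^{(1-p)/d}\|\dot\gamma_v(t)\|+\eta\big).
\]
Goodness is an open condition. So the lower limit of the probability that the piece is good is at least the corresponding Poisson probability. By Theorem \ref{thm:HN}, that probability tends to $1$ if we let $L\to\infty$ and then $A\to\infty$. Integrate over $(v,t)$, using Fatou's lemma and dominated convergence. For any $\eta'>0$ we can thus fix $A$ and $L$ so that $\EE\beta\leq\eta'$ for large $n$.

Moving one sample point affects only the pieces that start within $Lr_n$ of its old or new position. By the density bound, it changes $\beta$ by $O(r_n^d)=O(1/n)$. McDiarmid's inequality gives $\PP[\beta>2\eta']\leq2e^{-c'n}$ for some $c'>0$. This event is negligible because $h\to0$.

\emph{The cost of the bad pieces.} By \eqref{eq:good} and $d\geq2$,
\[
\int_\M\rho^{2p-2}\leq C\big(r_n^{2p-2}+h^{d+2p-2}\big)\leq Ch^{2p}.
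\]
Apply \eqref{eq:follow} to the bad pieces and average over $v$. By the Cauchy--Schwarz inequality and the density bound, they contribute at most $C'\beta^{1/2}h^p$. Here $C'$ depends on the family of curves, but not on $A$, $L$ or $\eta'$. For small $\eta'$, the average of $S(\gamma_v(0),\gamma_v(1))$ over $O$ is therefore at most $(\zeta F(x,y)+C\eta)h^p$. By Lemma \ref{lem:regular}(i), both endpoints are regular for a fraction $1-o(1)$ of the $v\in O$. One of these $v$ gives the required pair.
\end{proof}

In the opposite direction we need only a law of large numbers. Results of this kind are in \cite{HDH,GJS,FBMG}. We include a proof that covers our hypotheses.

\begin{lemma}\label{lem:LLN}
Let $d\geq2$ and $\eta>0$. Let $Y$ consist of at most $n$ independent points with a common density at most $(1+o(1))f$. With probability tending to $1$,
\[
T_Y(z,z')\geq r_n^{p-1}(F(z,z')-\eta)\quad\text{for all }z,z'\in Y.
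\]
\end{lemma}

\begin{proof}
Again an error $C\eta$ suffices. Fix finitely many $\eta$-charts and $r\leq1$ such that every set $\M\cap B(z,2r)$ lies in one of them. Consider one chart, with center $x_0$. A Poisson variable of mean $(1+\eta)n$ exceeds $n$ with probability tending to $1$. So, with such probability, the coordinates of the points of $Y$ in this chart can be coupled to lie in a Poisson process on $\R^d$ of intensity $(1+\eta)^3nf(x_0)$. Adding points only lowers costs. The domain of the chart is convex, so $F(v,v')\leq(1+C\eta)\kappa f(x_0)^{(1-p)/d}\|\psi^{-1}v-\psi^{-1}v'\|$ there. By \eqref{eq:HN}, with probability tending to $1$, every path through $Y$ from $v$ to $v'$ that stays in one of the charts costs at least
\[
r_n^{p-1}\big((1-C\eta)F(v,v')-\eta r\big).
\]

Now take any path from $z$ to $z'$. If it has a leg longer than $r$, the claim is trivial for large $n$. Otherwise cut it into consecutive pieces, ending each piece when it first reaches distance at least $r$ from its start. Each piece lies in a chart. All pieces but the last have $F(v,v')\geq cr$, so for them $\eta r\leq C\eta F(v,v')$. Sum over the pieces and use the triangle inequality for $F$.
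\end{proof}

\subsection{The exact rate}

\begin{theorem}\label{thm:single}
Under \eqref{eq:regime}, in every dimension $d\geq1$,
\[
\frac1{nh^d}\log\PP[\Delta>h]\to-I(\zeta).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound for $d\geq2$.} Fix a small $\eta>0$. By \eqref{eq:Utail}, it is enough to prove that for large $n$, outside a negligible event,
\begin{equation}\label{eq:implies}
\Delta>h\quad\Longrightarrow\quad\nu(U)\geq\big(I(\zeta)-C\eta^{1/p}\big)h^d.
\end{equation}
Assume \eqref{eq:good} and the conclusion of Lemma \ref{lem:bulk}. Cover $\M$ by the cores of finitely many $\eta$-charts whose images have $F$-diameter at most $\eta$. Extend each boundary chart to the whole ball $B(0,3r_0)$ by reflection in $\partial H$. A chart $\psi$ with center $x_0$ is then $(1+\eta)$-Lipschitz and satisfies
\begin{equation}\label{eq:fold}
\nu(E)\geq(1+\eta)^{-1}w(x_0)\,|\psi^{-1}(E)|\qquad\text{for measurable }E\subset\M.
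\end{equation}
The image of a segment of length $s$ has diameter at least $s/4$, so it contains a regular point. Suppose that $x,y\in X$ have $S(x,y)>h^p$.

Assume first that $\|x-y\|>4s$. Write $x=\psi(\bar x)$ in the core of a chart with center $x_0$, and define $a\geq0$ by
\[
|\psi^{-1}(U)\cap B(\bar x,s)|=\omega_d(ah)^d.
\]
By \eqref{eq:polar}, some radius of $B(\bar x,s)$ meets $\psi^{-1}(U)$ in length at most $ah$. Its image contains a regular point $z$, and Lemma \ref{lem:regular}(iii) gives $S(x,z)\leq((1+\eta)^pa^p+o(1))h^p$. Here we used $a\leq C$, which follows from $\vol(U)\leq Ch^d$. Define $y_0$, $b$ and $z'$ in the same way from $y$. Applying Lemma \ref{lem:bulk} to $z,z'$, we find
\[
1\leq a^p+b^p+\zeta F(x_0,y_0)+C\eta.
\]
So $x_0$, $y_0$, $a+(C\eta)^{1/p}$ and $b$ are admissible in \eqref{eq:rate}. The images of the two balls of radius $s$ are disjoint. By \eqref{eq:fold},
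\[
\nu(U)\geq(1+\eta)^{-1}\omega_d\big(w(x_0)a^d+w(y_0)b^d\big)h^d\geq\big(I(\zeta)-C\eta^{1/p}\big)h^d.
\]

Assume next that $\|x-y\|\leq4s$. Then both points lie in one core, with center $x_0$ say, and their coordinates $\bar x,\bar y\in H$ are at distance at most $5s$. Put $V=B(\bar x,10s)$ and $W=\psi^{-1}(U)\cap V$. We check the hypotheses of Theorem \ref{thm:twoballs}, with $\bar h=h/(1+2\eta)$ as the unit of length. If \eqref{eq:H1} failed, applying Lemma \ref{lem:regular}(iii) to the images of the three segments would give
\[
S(x,y)\leq(1+\eta)^p\bar h^p+o(h^p)<h^p,
\]
a contradiction. If \eqref{eq:H2} failed, the failure would be witnessed by two segments and two half-lines. The initial piece of length $s$ of each half-line lies in $V$, and its image contains a regular point. We stop the half-lines at these points. The two regular points are $O(s)$ apart, so their $S$-distance is $o(h^p)$ by Lemma \ref{lem:regular}(ii). Applying Lemma \ref{lem:regular}(iii) to the four segments gives the same contradiction. Hence $|W|\geq\Omega_{d,p}\bar h^d$, and \eqref{eq:fold} yields \eqref{eq:implies}.

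\medskip\noindent\emph{Lower bound for $d\geq2$.} For $x,y\in\M$ and fixed $a,b>0$, let $E=\M\cap(B(x,ah)\cup B(y,bh))$. Let $\mathcal E$ be the event that the first two sample points $x_1,x_2$ lie in $B(x,r_n)$ and $B(y,r_n)$ respectively, and that all other sample points avoid $E$. Then
\[
\PP[\mathcal E]\geq cn^{-2}(1-\nu(E))^n=\exp\big(-n\nu(E)-o(nh^d)\big).
\]
On $\mathcal E$, consider a path from $x_1$ to $x_2$ with no repeated vertex and at least two legs. Its first leg has length at least $(a-o(1))h$ and its last leg has length at least $(b-o(1))h$. We make two choices of the parameters.

For the first choice, let $x$ minimize $w$. Take $y$ at distance $(1+\eta)h$ from $x$, on the boundary of $\M$ if $x$ is, and take $a^p+b^p=(1+\eta)^p$. For large $n$, every path from $x_1$ to $x_2$ costs more than $h^p$ on $\mathcal E$. Moreover
\[
\nu(E)/h^d\to w(x)\,\big|B(0,a)\cup B((1+\eta)e_1,b)\big|,
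\]
and this limit can be made arbitrarily close to $\Omega_{d,p}\min w$.

For the second choice, fix $x\neq y$ and take $a^p+b^p+\zeta F(x,y)>1$. Then $\nu(E)/h^d\to\omega_d(w(x)a^d+w(y)b^d)$. Conditionally on $\mathcal E$, the other $n-2$ points satisfy the hypothesis of Lemma \ref{lem:LLN}. A path from $x_1$ to $x_2$ of cost at most $h^p$ has all legs at most $h$. Its second and next to last vertices are therefore within $o(1)$ of $x$ and $y$. By Lemma \ref{lem:LLN}, with conditional probability tending to $1$, such a path would cost at least
\[
\big(a^p+b^p+\zeta F(x,y)-\zeta\eta-o(1)\big)h^p.
\]
This is a contradiction for small $\eta$, so $\PP[\Delta>h\mid\mathcal E]\to1$.

Terms with $x=y$ in the infimum in \eqref{eq:rate} are no smaller than $\Omega_{d,p}\min w$. So the two choices together give the lower bound.

\medskip\noindent\emph{The case $d=1$.} A \emph{gap} is an arc between consecutive sample points. For an arc $J$, let $G(J)$ be the sum of the $p$-th powers of the lengths of the gaps contained in $J$. For distinct $x,y\in X$ we have $T(x,y)\leq\min_JG(J)$, where $J$ ranges over the arcs with endpoints $x,y$. Conversely,
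\begin{equation}\label{eq:gaps}
T(x,y)\leq h^p\quad\Longrightarrow\quad\min_JG(J)\leq(1+o(1))h^p.
\end{equation}
Indeed, each leg of an optimal path then has length at most $h$, so it spans an arc whose length is $1+o(1)$ times its own. These arcs are unions of gaps, they cover one of the arcs $J$, and $u\mapsto u^p$ is superadditive.

Let $G_0(J)$ be the part of $G(J)$ that comes from gaps of length at most $\tau'$. Orient $\M$ and condition on a sample point at an interior point $z$. Then $n$ times the length of the next gap has uniformly exponential tails, and it converges in law to an exponential variable of rate $f(z)$. The $p$-th moment of that variable is $\Gamma(p+1)f(z)^{-p}$. Hence $\EE G_0(J)=(F(J)+o(1))n^{1-p}$ for each fixed arc $J$, and also for $J=\M$. Moving one point changes $G_0(J)$ by at most $6\tau'^{\,p}$, and
\[
\frac{h^{2p}}{n\tau'^{\,2p}}\geq\frac{c(nh)^p}{\log^{6p}n},
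\]
which is of larger order than $nh$. Apply McDiarmid's inequality to $\M$ and to the arcs with endpoints in a fixed fine mesh, and use that $G_0$ is monotone in $J$. Outside a negligible event, we obtain
\begin{equation}\label{eq:short}
|G_0(J)-\zeta F(J)h^p|\leq\eta h^p\quad\text{for all arcs }J.
\end{equation}

Suppose that \eqref{eq:short} holds and $T(x,y)>h^p$. In each arc $J$ from $x$ to $y$, the gaps longer than $\tau'$ then have total length at least $(1-\zeta F(J)-\eta)_+^{1/p}h$. Each such gap lies in $U$, apart from a length $2\tau$ at either end. This proves \eqref{eq:implies}, and with it the upper bound.

For the lower bound, take $x\neq y$ within $\eta$ of the infimum in \eqref{eq:rate1}. In each arc $J$ between them choose an interior point at which $f\leq\min_Jf+\eta$. Require that an arc of length $((1-\zeta F(J))_++3\eta)^{1/p}h$ around this point contain no sample point. The resulting event has probability at least $\exp(-(I(\zeta)+C\eta^{1/p})nh)$. For small $\eta$ this is of larger order than any negligible probability, so we may also assume \eqref{eq:good} and \eqref{eq:short}. The sample points nearest to $x$ and $y$ are then within $Ch$ of them, and $G\geq(1+\eta)h^p$ on every arc joining these two sample points. By \eqref{eq:gaps}, $\Delta>h$.
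\end{proof}

\section{$p$-wspm's in the Multi-Manifold Setting}\label{sec:multi}

We return to the model of \S\ref{sec:model}. Put $d=\max_jd_j$, and let $\Delta_j$ be the diameter of $\X_j$ in its own metric $d^{(p)}_{\X_j}$.

\subsection{Paths that leave a cluster}

The following is a consequence of the separation argument in \cite{MD}.

\begin{lemma}\label{lem:reduce}
For all $1\leq p\leq\infty$ we have $\epsilon_1\leq\max_j\Delta_j$. If $t<\delta$, then $\epsilon_1>t$ if and only if $\max_j\Delta_j>t$.
\end{lemma}

\begin{proof}
Every path through $\X_j$ is a path through $\X$. A path that visits two clusters has a leg of length at least $\delta$. So a distance smaller than $\delta$ between points of $\X_j$ is attained by a path inside $\X_j$.
\end{proof}

\subsection{Paths Between Points in the Same Cluster}

\begin{theorem}\label{thm:main}
In the model of \S\ref{sec:model} the following hold.
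\begin{enumerate}
\item[(a)] There are $c,C>0$, depending only on the manifolds and their densities, with this property. For $1\leq p\leq\infty$, put $\bar p=\min\{p,1+\log n_{\min}\}$. Then
\[
\PP[\epsilon_1>t]\leq e^{-cn_{\min}t^d}\qquad\text{whenever}\qquad C\,\bar p^{\,1/d}\,n_{\min}^{(1-\bar p)/\bar pd}\leq t\leq1,
\]
and $\PP[\epsilon_1>t]\geq e^{-Cnt^d}$ whenever $0<t\leq c$.

\item[(b)] Fix $1<p<\infty$, and let $n\to\infty$ with $n_j/n\to m_j>0$ for each $j$. If $h\to0$ and $n^{(1-p)/d}h^{-p}\to\zeta\in[0,\infty)$, then
\[
\frac1{nh^d}\log\PP[\epsilon_1>h]\to-\min_{j:\,d_j=d}I_{\M_j,\,m_j\mu_j}(\zeta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By monotonicity in the power, it is enough to prove the upper bound with $\bar p$ in place of $p$. For each $j$ we have $t^{d_j}\geq t^d\geq C^d\bar p\,n_j^{1/\bar p-1}$. By Theorem \ref{thm:finite} and Lemma \ref{lem:reduce}, $\PP[\epsilon_1>t]\leq\ell e^{-cn_{\min}t^d}$. The factor $\ell$ can be absorbed because $n_{\min}t^d\geq C^d$. For the lower bound, take $c<\delta$ and apply Theorem \ref{thm:finite} to a manifold of dimension $d$.

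(b) Eventually $h<\delta$. By Lemma \ref{lem:reduce}, $\PP[\epsilon_1>h]$ then lies between $\max_j\PP[\Delta_j>h]$ and $\ell$ times this number. If $d_j=d$, Theorem \ref{thm:single} and \eqref{eq:scaling} give
\[
\frac1{nh^d}\log\PP[\Delta_j>h]\to-m_jI_{\M_j,\mu_j}\big(m_j^{(1-p)/d}\zeta\big)=-I_{\M_j,m_j\mu_j}(\zeta).
\]
If $d_j<d$, then $h^{d_j}/h^d\to\infty$ while $h^d\geq cn^{1/p-1}$. So Theorem \ref{thm:finite} applies for large $n$, and shows that the same normalized logarithm tends to $-\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $p$ and the $n_j$ be as in Theorem \ref{thm:main}(b). Let $F_j$ be the distance $F$ of \S\ref{sec:rate} for $(\M_j,m_j\mu_j)$, and put
\[
K_*=\max_{j:\,d_j=d}\ \max_{x,y\in\M_j}F_j(x,y)^{1/p},\qquad R(K)=K^d\min_{j:\,d_j=d}I_{\M_j,m_j\mu_j}(K^{-p}).
\]
For every $K>0$,
\[
\PP\left[\epsilon_1>Kn^{(1-p)/pd}\right]=\exp\left(-(R(K)+o(1))\,n^{1/p}\right).
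\]
We have $R(K)>0$ if and only if $K>K_*$. For $K<K_*$ the probability tends to $1$.
\end{corollary}

\begin{proof}
Take $h=Kn^{(1-p)/pd}$, so that $\zeta=K^{-p}$ and $nh^d=K^dn^{1/p}$. The criterion for positivity was noted in \S\ref{sec:rate}. For $K<K_*$, consider the sample points nearest to a pair $x,y$ that attains $K_*$. They converge to $x$ and $y$ in probability. With probability tending to $1$ their distance exceeds $h$, by Lemma \ref{lem:LLN} if $d\geq2$, and by \eqref{eq:gaps} and \eqref{eq:short} if $d=1$.
\end{proof}

\subsection{Discussion}

Both terms in \eqref{eq:rate} are needed. Take $p=2$ and a single closed surface of area one with the uniform density. By Remark \ref{rem:sharp}, for $K>K_*$,
\[
-\frac1{\sqrt n}\log\PP\left[\epsilon_1>Kn^{-1/4}\right]\to\min\Big\{\pi(K^2-K_*^2),\ \Big(\frac{3\pi}4+\frac12\Big)K^2\Big\}.
\]
Just above $K_*$ the rate is that of holes at the ends of a longest shortest path. Since $3\pi/4+1/2<\pi$, for large $K$ it is that of two neighboring points in overlapping holes.

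McKenzie and Damelin observe in \cite{MD} that raising $p$ lowers their bound on $\epsilon_1$ but weakens the probability attached to it. Corollary \ref{cor:main} shows that this loss is real, with exponent $1/p$ in place of $1/(p(d+2p))$. Theorem \ref{thm:main}(a) shows that the loss is due only to the lower threshold: at a given level $t$ in its range, and for comparable cluster sizes, the speed is $nt^d$ whatever the power. In particular, take $t=\min\{1,\delta/2\}$ and fix $p_0>1$. For large $n_{\min}$, with probability at least $1-e^{-cn_{\min}}$, all distances within clusters are smaller than all distances between clusters, simultaneously for every $p\in[p_0,\infty]$.

\section{Conclusions and Future Directions}

We have found the speed and the rate of the upper tail of the largest within-cluster $p$-wspm distance, for every fixed power $p>1$ and in every dimension. Apart from the time constant $\kappa$, the rate involves only the geometry of the data manifolds, their densities, and volumes of balls. Several questions remain open. We have not treated the lower tail, or the critical window $K\to K_*$. We do not claim that the factor $\bar p^{\,1/d}$ in Theorem \ref{thm:main}(a) is optimal. Finally, the exact rate is proved for noiseless data, and a version for data sampled near the manifolds would be useful in applications.

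\begin{thebibliography}{99}

\bibitem{CMS} T.~Chu, G.~Miller and D.~Sheehy, Exploration of a graph-based density sensitive metric, arXiv:1709.07797.

\bibitem{CFM} M.~Cohen, B.~Fasy, G.~Miller, A.~Nayyeri, D.~Sheehy and A.~Velingker, Approximating nearest neighbor distances, in \emph{Algorithms and Data Structures (WADS)}, 2015.

\bibitem{CN} C.~Cosco and S.~Nakajima, A variational formula for large deviations in first-passage percolation under tail estimates, arXiv:2101.08113.

\bibitem{DN} B.~Dembin and S.~Nakajima, On the upper tail large deviation rate function for chemical distance in supercritical percolation, arXiv:2211.02605.

\bibitem{FBMG} X.~Fern\'andez, E.~Borghini, G.~Mindlin and P.~Groisman, Intrinsic persistent homology via density-based metric learning, \emph{Journal of Machine Learning Research}, \textbf{24} (2023). arXiv:2012.07621.

\bibitem{GJW} S.~Gallo, M.~Jonckheere and A.~H.~Wences, Fermat costs and path-dependent first-passage percolation, arXiv:2611.28268.

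\bibitem{GLMM} N.~Garc\'ia Trillos, A.~Little, D.~McKenzie and J.~Murphy, Fermat distances: metric approximation, spectral convergence, and clustering algorithms, arXiv:2307.05750.

\bibitem{GT} D.~Gilbarg and N.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd edition, Springer, 1983.

\bibitem{GJS} P.~Groisman, M.~Jonckheere and F.~Sapienza, Nonhomogeneous Euclidean first-passage percolation and distance learning, \emph{Bernoulli}, \textbf{28} (2022). arXiv:1810.09398.

\bibitem{HW} C.~Hirsch and D.~Willhalm, Upper large deviations for power-weighted edge lengths in spatial random networks, arXiv:2203.02190.

\bibitem{HN97} C.~D.~Howard and C.~Newman, Euclidean models of first-passage percolation, \emph{Probability Theory and Related Fields}, \textbf{108} (1997), 153--170.

\bibitem{HN01} C.~D.~Howard and C.~Newman, Geodesics and spanning trees for Euclidean first-passage percolation, \emph{Annals of Probability}, \textbf{29} (2001), 577--623.

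\bibitem{HDH} S.~Hwang, S.~Damelin and A.~Hero~III, Shortest path through random points, \emph{Annals of Applied Probability}, \textbf{26} (2016), 2791--2823.

\bibitem{LMaM} A.~Little, M.~Maggioni and J.~Murphy, Path-based spectral clustering: guarantees, robustness to outliers, and fast algorithms, arXiv:1712.06206.

\bibitem{LMM} A.~Little, D.~McKenzie and J.~Murphy, Balancing geometry and density: path distances on high-dimensional data, arXiv:2012.09385.

\bibitem{MO} D.~McAllester and L.~Ortiz, Concentration inequalities for the missing mass and for histogram rule error, \emph{Journal of Machine Learning Research}, \textbf{4} (2003), 895--911.

\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{MD} D.~McKenzie and S.~Damelin, Power weighted shortest paths for clustering Euclidean data, \emph{Foundations of Data Science}, \textbf{1} (2019). arXiv:1905.13345.

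\end{thebibliography}
\end{document}
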